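# On the Optimal Complexity of Multi-Step Model-Agnostic Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of Model-Agnostic Meta-Learning (MAML) depends on the length of its inner loop. For nonconvex $L$-smooth losses, the existing theory of MAML with $N$ inner steps of size $\alpha$ requires $\alpha=\mathcal O(1/(NL))$. We remove this restriction without assuming bounded gradients. Given exact derivatives of sampled tasks, a variance-reduced version of MAML finds an $\epsilon$-first-order stationary point with $\mathcal O\big((1+\alpha L)^{5N}\epsilon^{-3}\big)$ meta-gradient evaluations, for every $\alpha\le 1/L$ and every $N$. We then show that this is optimal up to logarithmic factors, for fixed $\alpha$, large $N$ and $\epsilon=\mathcal O(1/N)$. The lower bound holds for all randomized algorithms, even those that revisit tasks and query derivatives of every order. Finally, we show that exponentially many tasks in $\alpha N$ are needed even in dimension three, with bounded losses, bounded gradients and unlimited computation.

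## 1 Introduction

Meta-learning uses experience from earlier tasks to shorten training on a new one. In MAML (Finn et al., 2017), this experience is stored in an initial point, from which each task runs gradient descent.

Let tasks $i$ be drawn from a distribution $p$, let $f_i:\mathbb R^d\to\mathbb R$ be the loss of task $i$, and let $f:=\mathbb E_{i\sim p}[f_i]$. Starting from $w$, task $i$ computes
$$w_i^0=w,\qquad w_i^{j+1}=w_i^j-\alpha\nabla f_i(w_i^j),\qquad j=0,\dots,N-1.$$
The $N$-step MAML problem is
$$\min_w F(w):=\mathbb E_{i\sim p}[F_i(w)],\qquad F_i(w):=f_i(w_i^N).\tag{1}$$

Fallah, Mokhtari and Ozdaglar (2020) gave the first nonconvex guarantees for (1), with $N=1$. Ji, Yang and Liang (2022) treated general $N$ under the condition $(1+\alpha L)^{2N}<2$. This condition keeps the Jacobian of the whole inner loop close to the identity, so taking more steps does not allow more adaptation.

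Outside this regime, gradients of unrolled optimization are known to become unstable (Maclaurin et al., 2015; Metz et al., 2019). That observation concerns one way of estimating gradients, and it leaves two questions open. Can (1) still be solved under the same assumptions? If so, can a better algorithm avoid an exponential cost?

### 1.1 Our contributions

We answer both questions. Suppose the task Hessians have eigenvalues in $[-\mu,L]$ with $0\le\mu\le L$. The case $\mu=L$ is ordinary $L$-smoothness. Put
$$\Lambda:=(1+\alpha\mu)^N.$$
Our main result is that, for $\mu>0$, the oracle complexity of finding an $\epsilon$-stationary point of (1) is
$$\widetilde\Theta\big(\Lambda^5/\epsilon^3\big),$$
where the tilde hides powers of $\log(\Lambda/\epsilon)$.

The exponent has the following origin. The inner loop magnifies differences between tasks by $\Lambda$, so task gradients at the adapted points can have size $\Lambda$. Differentiating through the loop gives meta-gradients of size $\Lambda^2$, with Lipschitz constant $\Lambda^3$. The complexity is the product of the last two quantities, divided by $\epsilon^3$. The upper bound shows that these quantities cannot be larger along the run of the algorithm. The lower bound constructs tasks for which both are attained and cannot be avoided.

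The matching lower bound uses a very large dimension. We therefore also prove an exponential lower bound in $\mathbb R^3$, which is purely statistical and uniform in $\alpha$. It follows that the worst-case cost of nonconvex MAML is polynomial in $N$ exactly when $\alpha N=\mathcal O(\log N)$.

| Result | Inner loop | Bound |
|---|---|---|
| Fallah et al. (2020) | $N=1$, $\alpha\le 1/(6L)$ | $\mathcal O(\epsilon^{-4})$ sampled tasks |
| Ji et al. (2022) | $\alpha=\mathcal O(1/(NL))$ | $\mathcal O(\epsilon^{-4})$ sampled tasks |
| Corollary 4.9 | any $N$, any $\alpha\le1/L$ | $\mathcal O(\Lambda^5\epsilon^{-3})$ sampled tasks, $\mathcal O(N)$ oracle calls each |
| Theorem 4.11 | fixed $\alpha\le 1/L$, large $N$ | $\widetilde\Omega(\Lambda^5\epsilon^{-3})$ oracle calls |
| Theorem 4.12 ($d=3$) | any $\alpha\le1/L$, large $\alpha N$ | at least $e^{c\alpha N}\epsilon^{-2}$ sampled tasks |

*Table 1: Cost of finding an $\epsilon$-stationary point of (1). The first two rows also allow noisy derivatives within a task, at an additional cost in data. Our upper bound uses exact derivatives of the sampled losses; see Remark 4.10 for minibatch adaptation.*

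## 2 Related Work

The closest works are Fallah et al. (2020) and Ji et al. (2022), whose assumptions on the tasks we keep. Both bound $\|\nabla f\|$ in terms of $\|\nabla F\|$, and that argument needs a short inner loop. Ji et al. suggest that $\alpha$ has to scale as $1/N$, on the basis of upper bounds. Hu et al. (2020) study one-step MAML as conditional stochastic optimization and prove lower bounds for an abstract biased-gradient oracle. We know of no earlier lower bound for (1) that is exponential in $N$ and applies to all algorithms.

Other approaches change the objective. Implicit MAML (Rajeswaran et al., 2019) replaces the inner loop by a regularized subproblem. For bilevel problems with a strongly convex lower level, Gu et al. (2026) prove a tight lower bound in $\epsilon$ for stochastic first-order methods. ES-MAML (Song et al., 2020) optimizes a Gaussian smoothing of $F$. Our results concern (1) itself.

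Our algorithm uses the recursive gradient estimator of Nguyen et al. (2017) with the normalized steps of Fang et al. (2018). The new ingredient in its analysis is Lemma 4.6.

Arjevani et al. (2023) show that the rate $\epsilon^{-3}$ is optimal for stochastic optimization under mean-squared smoothness. Our reduction needs a uniform bound on three derivatives of every sample, so we build a different hard family. It draws on the hidden-path lower bounds of Vavasis (1993) and Bubeck and Mikulincer (2020), and on the LeadingOnes problem of black-box complexity (Droste et al., 2006).

## 3 Variance-Reduced MAML (VR-MAML)

By the chain rule, the meta-gradient of task $i$ is
$$\nabla F_i(w)=\big(I-\alpha\nabla^2f_i(w_i^0)\big)\cdots\big(I-\alpha\nabla^2f_i(w_i^{N-1})\big)\nabla f_i(w_i^N).\tag{2}$$
It costs $N+1$ gradients and $N$ Hessian-vector products. VR-MAML maintains an estimate $v_k$ of $\nabla F(w_k)$ and recomputes it from a large batch every $m$ iterations.

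**Algorithm 1: VR-MAML**, with batch size $m$, meta stepsize $\beta$ and $T$ iterations.

For $k=0,\dots,T-1$:

1. If $m$ divides $k$, draw $m$ fresh tasks and let $v_k$ be the average of their meta-gradients at $w_k$.
2. Otherwise, draw one fresh task $i$ and set $v_k=v_{k-1}+\nabla F_i(w_k)-\nabla F_i(w_{k-1})$.
3. Set $w_{k+1}=w_k-\beta v_k/\|v_k\|$, with $w_{k+1}=w_k$ if $v_k=0$.

Return one of $w_0,\dots,w_{T-1}$, chosen uniformly at random.

## 4 Theoretical Results

**Definition 4.1.** A random point $w$ is an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) of (1) if $\mathbb E\|\nabla F(w)\|\le\epsilon$.

Throughout, $0<\alpha\le1/L$, the losses are integrable over tasks, and $\rho,\sigma,\Delta>0$. Norms of higher derivatives are operator norms.

**Assumption 4.2.** The value $F^*:=\inf F$ is finite, and $F(w_0)-F^*\le\Delta$.

**Assumption 4.3.** Each $f_i$ is twice continuously differentiable, and $-\mu I\preceq\nabla^2f_i\preceq LI$, where $0\le\mu\le L$.

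**Assumption 4.4.** Each $\nabla^2f_i$ is $\rho$-Lipschitz.

**Assumption 4.5.** For every $w$, $\mathbb E_{i\sim p}\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2$.

An algorithm may draw independent tasks from $p$. In one *oracle call*, it selects any task drawn so far and any point, and receives the value and all existing derivatives of that loss at that point. A meta-gradient costs $N+1$ calls. A lower bound for this oracle also applies to weaker oracles.

### 4.1 Challenges in analyzing long inner loops

Define
$$S:=\alpha\sum_{j=0}^{N-1}(1+\alpha\mu)^j,\qquad P:=\sigma(1+LS),\qquad \Gamma(w):=\big(\mathbb E_{i\sim p}\|\nabla f_i(w_i^N)\|^2\big)^{1/2}.$$

**(I) Unbounded task gradients.** In a long inner loop, the matrix products in (2) can rotate the gradients of different tasks in opposite directions. The earlier comparison between task gradients and $\nabla F$ is then unavailable. We use the value of $F$ instead.

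**Lemma 4.6.** *Under Assumptions 4.2–4.5, for every $w$,*
$$\Gamma(w)\le4P+\sqrt{2L\,(F(w)-F^*)}.$$

**(II) Unbounded smoothness and variance.** Both are controlled by the gradients at the adapted points. The next lemma is a variant of Proposition 1 of Ji et al. (2022).

**Lemma 4.7.** *Under Assumptions 4.3 and 4.4, for all $i,w,u$,*
$$\|\nabla F_i(w)\|\le\Lambda\|\nabla f_i(w_i^N)\|,$$
$$\|\nabla F_i(u)-\nabla F_i(w)\|\le\big(L\Lambda^2+\rho\Lambda S\|\nabla f_i(w_i^N)\|\big)\|u-w\|.$$

**(III) The algorithm chooses the initialization.** A region with large meta-gradients does not give a lower bound, because an algorithm may look elsewhere. It may also query a loss in the middle of an inner trajectory. A hard instance must exclude easy stationary points in all of $\mathbb R^d$, and it must reveal little information at every point.

### 4.2 Convergence of VR-MAML

**Theorem 4.8.** *Suppose Assumptions 4.2–4.5 hold, and let $N\ge1$ and $\epsilon>0$. Set*
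$$G:=4P+2\sqrt{L\Delta},\qquad V:=\Lambda G,\qquad \bar L:=L\Lambda^2+\rho\Lambda SG.$$
*Run VR-MAML with $m=\lceil128V^2/\epsilon^2\rceil$, $\beta=\epsilon/(\bar L\sqrt{128m})$ and $T=\lceil2\Delta/(\beta\epsilon)\rceil$. Then its output is an $\epsilon$-FOSP, and the number of meta-gradient evaluations is*
$$\mathcal O\Big(1+\frac{V^2}{\epsilon^2}+\frac{\Delta\bar L(V+\epsilon)}{\epsilon^3}\Big).$$

We have $S\le\Lambda/\mu$ when $\mu>0$, and $S=\alpha N$ when $\mu=0$. This gives the following.

**Corollary 4.9.** *Fix $\mu,L,\rho,\sigma,\Delta$ and let $\epsilon\le1$. If $\mu>0$, VR-MAML uses $\mathcal O(\Lambda^5\epsilon^{-3})$ meta-gradients. For convex tasks ($\mu=0$), it uses $\mathcal O((1+\alpha N)^3\epsilon^{-3})$. The constants do not depend on $\alpha$, $N$ or $d$.*

**Remark 4.10.** Theorem 4.8 also holds when inner step $j$ uses its own loss $f_{i,j}$ and the result is evaluated with $f_{i,N}$. It suffices that, for each $j$, these losses have mean $f$ and satisfy Assumptions 4.3–4.5. They may be dependent across $j$.

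When the sample losses satisfy Assumptions 4.3 and 4.4, this covers adaptation by $K$-shot stochastic gradient descent, the $N$-step version of the objective $\hat F$ of Fallah et al. (2020). One replaces $\sigma^2$ by $\sigma^2+\tilde\sigma^2/K$, where $\tilde\sigma^2$ bounds the gradient variance within a task. Appendix B gives the one step of the proof that changes.

### 4.3 A matching lower bound

**Theorem 4.11.** *Fix $0<\mu\le L$, $\rho,\sigma,\Delta>0$ and $0<\alpha\le1/L$. There are constants $c,N_0>0$, depending only on these parameters, with the following property. For every $N\ge N_0$ and $0<\epsilon\le c/N$, there is a dimension $d$ such that every randomized algorithm making at most*
$$\frac{c\,\Lambda^5}{\epsilon^3\,N^9\log^3(\Lambda/\epsilon)}$$
*oracle calls fails to return an $\epsilon$-FOSP for some task distribution on $\mathbb R^d$ satisfying Assumptions 4.2–4.5.*

Since $N=\Theta(\log\Lambda)$, this matches Corollary 4.9 up to logarithmic factors. In particular, neither the exponent $5$ nor the exponent $3$ can be lowered.

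The proof has three parts. First, we construct a stochastic objective whose approximate stationary points identify a hidden leaf of a binary tree. Second, we program the inner loop to rescale both the argument and the value of each sample by roughly $\Lambda$. Third, we make many copies of the auxiliary coordinates used by this program. This enforces Assumption 4.5 and prevents the algorithm from exploiting those coordinates.

### 4.4 An exponential lower bound in dimension three

**Theorem 4.12.** *Fix $0<\mu\le L$ and $\rho,\sigma,\Delta>0$. There are $c,C>0$, depending only on these parameters, such that the following holds whenever $\alpha\le1/L$, $\alpha N\ge C$ and $0<\epsilon\le1$. There are two task distributions on $\mathbb R^3$ that satisfy Assumptions 4.2–4.5, with $0\le f_i\le\Delta$ and $\|\nabla f_i\|\le\sigma$. Any estimator that is given at most $e^{c\alpha N}/\epsilon^2$ independent tasks, each as a complete function, fails to return an $\epsilon$-FOSP for one of the two distributions.*

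Corollary 4.9 and Theorem 4.12 show that, at fixed accuracy and for large $\alpha N$, the worst-case number of tasks is $e^{\Theta(\alpha N)}$.

## 5 Conclusion

We showed that multi-step MAML can be solved for every inner stepsize $\alpha\le1/L$ under the standard assumptions on the tasks, and that its complexity is $\widetilde\Theta((1+\alpha\mu)^{5N}\epsilon^{-3})$. The exponential factor comes from negative curvature, and no choice of gradient estimator removes it in the worst case. The exact exponent remains open in fixed dimension, and also when the inner loop uses exact gradients but the algorithm observes only noisy ones.

---

# Appendix

## A Intermediate results

Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $\varphi'<0$ on $(1,2)$. The derivatives of $y\mapsto\varphi(\|y\|)$, and of the other fixed radial maps below, have bounds independent of the dimension.

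Let $v$ range over binary strings of length at most $M$, including the empty string $\emptyset$. For $\theta\in\{0,1\}^M$, let $k_v$ be the length of the longest common prefix of $v$ and $\theta$.

**Lemma A.1.** *There are absolute constants $\gamma,c_0,C_0>0$ such that, for every $M\ge1$, there are points $\pi_v\in\mathbb R^D$ at mutual distance at least $10$, and smooth functions $\psi_v(t,y)$ on $\mathbb R\times\mathbb R^D$, with the following properties.*

*(i) Each $\psi_v$ vanishes for $\|y\|\ge12$, and its derivatives of orders $0$ to $3$ are bounded by $C_0$. Every point has a neighborhood on which all but at most six of the $\psi_v$ with $v\ne\emptyset$ vanish.*

*(ii) For $\theta\in\{0,1\}^M$, define*
$$\ell:=\psi_\emptyset+\sum_{v\neq\emptyset}k_v\psi_v,\qquad H_0:=\sqrt{1+t^2+\gamma^2\|y\|^2},\qquad H_\theta:=H_0-2\ell.$$
*Then $0\le\ell\le M+2$, and $\|\nabla H_\theta(t,y)\|\ge c_0$ whenever $\|y-\pi_\theta\|>2$.*

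*Proof.* **Construction.** Give $\mathbb R^D$ one basis vector $e_v$ for each nonempty string. Set $\pi_v=10e_v$ and $\pi_\emptyset=0$. Write $B(\pi,r)$ for the bump $y\mapsto\varphi(\|y-\pi\|/r)$.

Fix smooth functions $r,\tilde r:\mathbb R\to[1/2,1]$ and a smooth nondecreasing function $\nu$ such that:

- $r=1$ outside $(0.2,0.8)$, and $r=1/2$ on $[0.4,0.6]$;
- $\tilde r=1/2$ on $(-\infty,0.2]$, and $\tilde r=1$ on $[0.4,\infty)$;
- $\nu=0$ on $(-\infty,0.4]$, and $\nu=1$ on $[0.6,\infty)$.

Let $|v|=j<M$ and $\tau=t-j$. For each child $v'\in\{v0,v1\}$, put $\pi_{v'}(\tau)=(1-\nu(\tau))\pi_v+\nu(\tau)\pi_{v'}$. Define
$$U_v=1-\big(1-B(\pi_{v0}(\tau),1)\big)\big(1-B(\pi_{v1}(\tau),\tilde r(\tau))\big),\qquad W_{v'}=B(\pi_{v'}(\tau),r(\tau)),$$
$$\ell_j=\sum_{|v|=j}\Big[k_vU_v+(1+\tau)\sum_{v'\in\{v0,v1\}}(k_{v'}-k_v)W_{v'}\Big].$$
Here $k_{v'}-k_v$ is $1$ if $v'$ is a prefix of $\theta$, and is $0$ otherwise. Thus every bump splits in two, and an additional narrow bump follows the correct child.

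For $\tau\le0.2$, we have $U_v=W_{v'}=B(\pi_v,1)$. For $\tau\ge0.8$, we have $W_{v'}=B(\pi_{v'},1)$ and $U_v=W_{v0}+W_{v1}$. Consequently, for $1\le j<M$ and $|t-j|\le0.2$,
$$\ell_{j-1}=\ell_j=\sum_{|v|=j}\big(k_v+(1+t-j)\mathbf 1[v\text{ is a prefix of }\theta]\big)B(\pi_v,1).$$
Also set $\ell_{-1}=a_0(t)\varphi(\|y\|)$, where $a_0$ is smooth and nondecreasing, vanishes for $t\le-2$, and equals $1+t$ for $t\ge-1/2$. Then $\ell_{-1}=\ell_0$ for $|t|\le0.2$.

Take a smooth nonincreasing $\omega$ that equals $1$ on $(-\infty,-0.2]$ and $0$ on $[0.2,\infty)$. Glue the pieces by setting
$$\ell=\omega(t)\ell_{-1}+\sum_{j=0}^{M-1}\big(\omega(t-j-1)-\omega(t-j)\big)\ell_j.$$
Let $\psi_\emptyset$ be the first term. For $v\ne\emptyset$, let $\psi_v$ be the coefficient of $k_v$ in this expression; note that $k_\emptyset=0$. These functions do not depend on $\theta$.

Near any point, at most two levels $j$ contribute. At one level, centers belonging to different parents are at distance at least $10$, so only one parent and its two children contribute. This proves (i) and the bound $0\le\ell\le M+2$.

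**Gradient bound.** Take $\gamma\le0.01$, to be decreased below. If $\|y\|>12$, then $H_\theta=H_0$ locally, and its gradient norm is bounded below by a positive constant. Assume from now on that $\|y\|\le12$.

*Case 1: $t\le0.2$.* Here $\ell=a_0(t)\varphi(\|y\|)$. If $t\le-1/2$, then $\partial_tH_\theta\le\partial_tH_0\le-0.4$. If $t\ge-1/2$ and $\|y\|\le1$, then $\partial_tH_\theta\le-1$. If $t\ge-1/2$ and $\|y\|\ge1$, both terms of $\nabla_yH_\theta$ are nonnegative multiples of $y$, so its norm is at least $\gamma^2/2$.

In the remaining cases $t\ge0.2$, so $0.19\le\partial_tH_0\le1$.

*Case 2: $t\ge M-0.2$.* Since $\|y-\pi_\theta\|>2$, the function $\ell$ equals $\omega(t-M)$ times a nonnegative function of $y$. Hence $\partial_tH_\theta\ge0.19$.

*Case 3: $0.2<t<M-0.2$.* Suppose that $\|\nabla H_\theta\|\le\gamma$. Since $\|\nabla_yH_0\|\le\gamma$, we get
$$\|\nabla_y\ell\|\le\gamma,\qquad 0.09\le\partial_t\ell\le0.51.\tag{3}$$
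Let $j=\lfloor t\rfloor$. Locally, $\ell=k_vU_v+(1+\tau)W$ for some $v$ of length $j$. Here $W=W_{v'}$ if a child $v'$ of $v$ is a prefix of $\theta$, and $W\equiv0$ otherwise.

First suppose that $\tau\notin[0.4,0.6]$ or $W>0$. Then all bumps that affect $\nabla\ell$ have the same center. For $\tau<0.4$, the centers coincide. For $\tau>0.6$, the siblings have disjoint supports. For $\tau\in[0.4,0.6]$ and $W>0$, we have $U_v=1$ locally.

Each bump satisfies $|\partial_tB|\le C\|\nabla_yB\|$ for an absolute constant $C$. Also, $\ell$ is nondecreasing in each bump, so their contributions to $\nabla_y\ell$ point in the same direction. Therefore
$$|\partial_t\ell-W|\le C\|\nabla_y\ell\|,\qquad\|\nabla_yW\|\le\|\nabla_y\ell\|.$$
For small $\gamma$, (3) gives $W\in[0.08,0.52]$ and $\|\nabla_yW\|\le\gamma$. This is impossible, because $|\varphi'|$ is bounded away from zero where $\varphi\in[0.08,0.52]$.

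Now suppose that $\tau\in[0.4,0.6]$ and $W=0$. Since $W\ge0$, its gradient vanishes, and $\nabla\ell=k_v\nabla U_v$. Write $x_0,x_1$ for the two moving centers. There are $\lambda_0,\lambda_1\ge0$ such that
$$\nabla_yU_v=-\sum_b\lambda_b(y-x_b),\qquad\partial_tU_v=\sum_b\lambda_b\langle y-x_b,\dot x_b\rangle.$$
If both weights vanish, then $\partial_t\ell=0$, contrary to (3). Otherwise, let $\bar x$ be the weighted mean of the centers. Then
$$\partial_tU_v=\sum_b\lambda_b\langle y-\bar x,\dot x_b\rangle-\frac{\lambda_0\lambda_1}{\lambda_0+\lambda_1}\langle x_0-x_1,\dot x_0-\dot x_1\rangle.$$
The last inner product is nonnegative, because the centers move apart. Moreover, $\|\nabla_yU_v\|=(\lambda_0+\lambda_1)\|y-\bar x\|$. Hence $\partial_t\ell\le C\|\nabla_y\ell\|\le C\gamma$, which again contradicts (3) for small $\gamma$. ∎

The next lemma bounds the cost of finding $\theta$ from noisy values of $k_v$.

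**Lemma A.2.** *Let $0<\lambda\le1/(2M)$, and let $\theta$ be uniform on $\{0,1\}^M$. A query $v$ returns a fresh random sign with mean $\lambda k_v$. Put*
$$m=\lceil2\log_2(1/\lambda)\rceil+4,\qquad n_1=\Big\lfloor\frac1{48\lambda^2m^2}\Big\rfloor,\qquad J=\Big\lfloor\frac Mm\Big\rfloor,$$
*and suppose $J\ge1$. An algorithm making at most $Jn_1/2$ queries outputs $\theta$ with probability at most $1/2$.*

*Proof.* Treat the output as one last query. Let $\tau_j$ be the index of the first query with $k_v\ge jm$. Call $j\in\{0,\dots,J-1\}$ *fast* if $\tau_j<\infty$ and $\tau_{j+1}\le\tau_j+n_1$.

Condition on the first $jm$ bits of $\theta$ and on the history up to the choice of query $\tau_j$. All answers so far depend on $\theta$ only through these bits, so the remaining bits are uniform.

Compare the continuation with an experiment in which the answers have mean $\lambda\min\{k_v,jm\}$. In that experiment, the queries $\tau_j,\dots,\tau_j+n_1$ are independent of the next $m$ bits. So $j$ is fast with probability at most $(n_1+1)2^{-m}\le1/8$.

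Stop both experiments when query $\min\{\tau_{j+1},\tau_j+n_1\}$ is chosen. Before this, for every $\theta$, the two means lie in $[0,1/2]$ and differ by at most $\lambda m$. Each answer therefore contributes at most $\frac43\lambda^2m^2$ to the Kullback–Leibler divergence. The total is at most $1/36$, so the total variation distance is at most $1/8$ by Pinsker's inequality. Thus $j$ is fast with probability at most $1/4$.

If the algorithm outputs $\theta$, then $\tau_J-\tau_0\le Jn_1/2$, and at least $J/2$ indices are fast. By Markov's inequality, this has probability at most $1/2$. ∎

We now program the inner loop. In the rest of this section and in Appendix E, constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha,\mu,L,\rho,\sigma,\Delta$. For a small constant $c_1>0$, set
$$\mu'=\mu(1-1/N),\qquad q=1+\alpha\mu',\qquad\eta=c_1/N,\qquad\kappa=\alpha\eta q^{N-2},\qquad A=\alpha\eta^2\kappa.$$
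For $N\ge2$, we have $\Lambda/4\le q^N\le\Lambda$, so
$$\kappa=\Theta(\Lambda/N),\qquad A=\Theta(\Lambda/N^3).\tag{4}$$
We take $N_0\ge2$ large enough that $\kappa\ge12$ and $A\ge\max\{1,\Delta\}$ for all $N\ge N_0$. Write $x=(t,y)\in\mathbb R\times\mathbb R^D$.

**Lemma A.3.** *Let $h(t,y)$ be smooth, vanish for $\|y\|\ge\kappa$, and have derivatives of orders $0$ to $3$ bounded by an absolute constant. If $c_1$ is small enough, there is a smooth function $g_h(x,a)$ with the following properties.*

*(i) The function $g_h$ and its gradient are bounded. Moreover,*
$$\|\nabla g_h(x,0)\|\le\sigma/2,\qquad\|\nabla^2g_h\|\le\mu\big(1-\tfrac1{2N}\big),\qquad\|\nabla^3g_h\|\le\rho/2.$$

*(ii) The derivatives of $g_h$ at any point depend on $h$ only through its derivatives at a single point, whose location does not depend on $h$.*

*(iii) Let $u(x)$ be smooth with $\alpha N\|\nabla u\|\le1/4$ everywhere. After $N$ gradient steps on $u+g_h$ from $(x,0)$, the loss is*
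$$\mathrm{const}+A\,h(\kappa x)+u(x^N).$$
*Here $x^N$ is the result of $N$ gradient steps on $u$ from $x$, and the constant does not depend on $x$ or $h$.*

*Proof.* **Construction.** Let $a=(s,\xi,z)$, where $s,z\in\mathbb R$ and $\xi=(\xi_1,\xi_2,\xi_3)\in\mathbb C\times\mathbb R^D\times\mathbb R$. We identify $\mathbb C$ with $\mathbb R^2$. The coordinate $s$ is a clock, $\xi$ stores a growing copy of $x$, and $z$ stores the value of $h$. Put $s_*=\sigma/(4\mu)$.

Choose a bounded radial function $Q$ that equals $-\mu'\|\cdot\|^2/2$ on a ball containing all trajectories considered below, with $\|\nabla^2Q\|\le\mu'$ and $\|\nabla^3Q\|\le\rho/4$. To obtain it, take a radial function $Q_0$ whose radial derivative $\chi$ is smooth, equals $r$ on $[0,1]$, vanishes for $r\ge4$, and satisfies $|\chi'|\le1$. Then set $Q=-\mu'R_1^2Q_0(\cdot/R_1)$ with $R_1$ large.

Let $y\mapsto\tilde y$ be a smooth radial map that is the identity on the unit ball, has $1\le\|\tilde y\|\le2$ outside it, and equals $2y/\|y\|$ for $\|y\|\ge3$. Define
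$$\Psi(x)=\Big(e^{\mathrm it},\ \tilde y,\ \sqrt{5-\|\tilde y\|^2}\Big),\qquad\text{so that }\|\Psi(x)\|=\sqrt6.$$
With $Z=e^{-\mathrm it}\xi_1/\kappa$, define
$$\tilde h(t,\xi)=\varphi(4|Z-1|)\;h\big(\kappa(t+\arg Z),\,\xi_2\big),$$
which is understood to be zero for $|Z-1|\ge1/2$. On the support of the cutoff, $\kappa(t+\arg Z)$ is locally a branch of $\kappa\arg\xi_1$. It is thus locally independent of $t$, and its derivatives of order $k\ge1$ are $\mathcal O(\kappa^{1-k})$. Hence the derivatives of $\tilde h$ of orders $0$ to $3$ are $\mathcal O(1)$.

Let $q_0=1+\alpha\mu/2\le q$. Fix a smooth $\zeta$ that equals $1$ near $1$ and has compact support in $(1/q_0,q_0)$. Put $\zeta_j(s)=\zeta\big((s+s_*)/(s_*q^j)\big)$, and define
$$g_h=Q(s+s_*,\xi)+\eta\Big[-\zeta_0(s)\varphi(\|\xi\|)\langle\Psi(x),\xi\rangle-\zeta_{N-1}(s)\sin(z)\,\tilde h(t,\xi)+\zeta_N(s)\,\kappa z\,\varphi(|z|/\kappa)\Big].$$

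**Regularity.** The second and third derivatives of the bracket are $\mathcal O(1)$. For its last term, this follows from $\zeta_N^{(k)}=\mathcal O(q^{-Nk})=\mathcal O(\kappa^{-k})$, which makes derivatives of total order $k$ of size $\mathcal O(\kappa^{2-k})$. Also, $\|\nabla g_h(x,0)\|\le\mu's_*+\eta\sqrt6$. A small $c_1$ therefore gives (i). Property (ii) follows from the formula for $\tilde h$.

**Trajectory.** When $s+s_*=s_*q^j$, the function $\zeta_j$ is locally $1$ and all other $\zeta_k$ are locally $0$.

At step $0$, we have $\xi=0$, so the bracket has a gradient only in $\xi$. This gives $\xi^1=\alpha\eta\Psi(x^0)$. At steps $1,\dots,N-2$, the bracket vanishes locally. At step $N-1$, we have $z=0$, so the bracket has a gradient only in $z$. By induction, $x$ follows gradient descent on $u$, and
$$s^j+s_*=s_*q^j,\qquad\xi^j=\alpha\eta q^{j-1}\Psi(x^0)\qquad(1\le j\le N).$$

In particular, $\xi^{N-1}=\kappa\Psi(x^0)$ and $|t^{N-1}-t^0|\le1/4$. It follows that
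$$z^N=\alpha\eta\,h(\kappa t^0,\kappa\tilde y^0)=\alpha\eta\,h(\kappa x^0).$$
The second equality holds because either $\tilde y^0=y^0$ or both values of $h$ vanish. At the final point, $Q$ is constant since $\|\Psi\|$ is constant. For small $c_1$, we have $|z^N|\le\kappa$, so the remaining term of $g_h$ is $\eta\kappa z^N=A\,h(\kappa x^0)$. ∎

## B Proof of Lemma 4.6

Let $\bar w^j$ be the iterates of gradient descent on $f$ from $w$, and put $g=\nabla f(\bar w^N)$. Every gradient step is $(1+\alpha\mu)$-Lipschitz. Therefore
$$\|w_i^{j+1}-\bar w^{j+1}\|\le(1+\alpha\mu)\|w_i^j-\bar w^j\|+\alpha\|\nabla f_i(\bar w^j)-\nabla f(\bar w^j)\|.$$
The point $\bar w^j$ does not depend on $i$, so Assumption 4.5 applies there. Minkowski's inequality gives $(\mathbb E\|w_i^N-\bar w^N\|^2)^{1/2}\le\sigma S$. By $L$-smoothness and the Cauchy–Schwarz inequality, $\Gamma(w)\le\|g\|+P$ and
$$|F(w)-f(\bar w^N)|\le(\|g\|+\sigma)\sigma S+\frac{L\sigma^2S^2}2\le\frac{P\|g\|}L+\frac{P^2}{2L}.\tag{5}$$

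Since $\alpha\le1/L$, gradient descent does not increase $f_i$. Hence $F\le f$, and
$$F^*\le f(\bar w^N-g/L)\le f(\bar w^N)-\frac{\|g\|^2}{2L}.\tag{6}$$
Combining (5) and (6) yields
$$(\|g\|-P)^2\le2P^2+2L(F(w)-F^*).$$
Thus $\Gamma(w)\le(2+\sqrt2)P+\sqrt{2L(F(w)-F^*)}$. ∎

In the setting of Remark 4.10, inequality (5) is unchanged, but $F\le f$ may fail. Let $g'=\nabla f(\bar w^{N-1})$. Then $\|g\|\le2\|g'\|$ and $f(\bar w^N)\le f(w)-\alpha\|g'\|^2/2$. So (5) gives $F\le f+\mathrm{const}$, and $f$ is bounded below.

Along a minimizing sequence for $f$, we have $g\to0$. Hence (5) gives $F^*\le\inf f+P^2/(2L)$. This adds $P^2/(2L)$ to the right side of (6) and replaces $2+\sqrt2$ by $2+\sqrt3\le4$. The proofs in Appendices C and D then apply as written.

## C Proof of Lemma 4.7

Let $J(w)$ be the matrix product in (2). Each factor has norm at most $1+\alpha\mu$, which proves the first claim. We also have $\|u_i^j-w_i^j\|\le(1+\alpha\mu)^j\|u-w\|$. Replacing the factors one at a time gives
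$$\|J(u)-J(w)\|\le\Lambda\sum_{j=0}^{N-1}\alpha\rho(1+\alpha\mu)^j\|u-w\|=\rho\Lambda S\|u-w\|.$$
The second claim now follows from
$$\nabla F_i(u)-\nabla F_i(w)=J(u)\big(\nabla f_i(u_i^N)-\nabla f_i(w_i^N)\big)+\big(J(u)-J(w)\big)\nabla f_i(w_i^N).$$
These bounds also justify $\nabla F=\mathbb E\nabla F_i$, by dominated convergence. ∎

## D Proof of Theorem 4.8

We show by induction that $\mathbb E[F(w_k)]-F^*\le2\Delta$ for $k\le T-1$. This holds at $k=0$. Suppose it holds up to $k$. Lemma 4.6 and Minkowski's inequality then give $\mathbb E[\Gamma(w_j)^2]\le G^2$ for all $j\le k$.

Let $e_k=v_k-\nabla F(w_k)$. This error is the sum of the error of the latest large batch and fewer than $m$ martingale differences. By Lemma 4.7,
$$\mathbb E\|e_k\|^2\le\frac{V^2}m+m\bar L^2\beta^2\le\frac{\epsilon^2}{64}.$$
Lemma 4.7 also gives
$$F(w_{k+1})\le F(w_k)+\langle\nabla F(w_k),w_{k+1}-w_k\rangle+\frac{\beta^2}2\big(L\Lambda^2+\rho\Lambda S\,\Gamma(w_k)\big).$$
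The inner product is at most $-\beta\|\nabla F(w_k)\|+2\beta\|e_k\|$. Since $\bar L\beta\le\epsilon/2$, taking expectations yields
$$\mathbb E[F(w_{k+1})]\le\mathbb E[F(w_k)]-\beta\,\mathbb E\|\nabla F(w_k)\|+\beta\epsilon/2.\tag{7}$$
The same inequality holds at all earlier iterations. If $k+1\le T-1$, then $\mathbb E[F(w_{k+1})]-F^*\le\Delta+(T-1)\beta\epsilon/2\le2\Delta$. This completes the induction.

Summing (7) over $k<T$ gives
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla F(w_k)\|\le\frac\Delta{\beta T}+\frac\epsilon2\le\epsilon.$$
The algorithm evaluates at most $2T+m\lceil T/m\rceil\le3T+m$ meta-gradients, which is the stated bound. ∎

## E Proof of Theorem 4.11

We take $w_0=0$, and we let the constant $c$ in $\epsilon\le c/N$ be sufficiently small.

**Step 1: Random functions with a hard mean.** Set
$$\epsilon'=\frac{5\epsilon}{c_0},\qquad M=\Big\lfloor\frac{\Delta\kappa}{8\epsilon'}\Big\rfloor,\qquad\lambda=\frac{\epsilon'}{\kappa A}.$$
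Then $\lambda M\le\Delta/(8A)\le1/2$. Given $\theta\in\{0,1\}^M$, draw independent signs $b_v$ with means $\lambda k_v$. Using Lemma A.1, define
$$h(X)=\lambda H_0(X)\,\varphi(2\|X\|/\kappa)-2\lambda\psi_\emptyset(X)-2\sum_{v\ne\emptyset}b_v\psi_v(X),$$
$$u(x)=\frac{\epsilon'}\kappa H_0(\kappa x)\big(1-\varphi(2\|x\|)\big).$$
Since $\lambda\kappa\le1$, Lemma A.1(i) shows that every realization of $h$ satisfies the hypotheses of Lemma A.3. The function $u$ vanishes for $\|x\|\le1/2$, and its derivatives of orders $1$ to $3$ are $\mathcal O(\epsilon)$.

Let $\Phi(x,a)$ be the expected loss after $N$ gradient steps on $u+g_h$ from $(x,a)$. By Lemma A.3(iii),
$$\Phi(x,0)=\mathrm{const}+\frac{\epsilon'}\kappa H_\theta(\kappa x)+\big[u(x^N)-u(x)\big].$$
Both $x^N-x$ and $\partial x^N/\partial x-I$ are $\mathcal O(N\epsilon)$. The bracket and its gradient are therefore $\mathcal O(N\epsilon^2)$. For small $c$, Lemma A.1(ii) gives
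$$\Phi(0,0)-\inf_x\Phi(x,0)\le\Delta/2,\qquad\|\nabla_x\Phi(x,0)\|\ge4\epsilon\ \text{ if }\ \|\kappa y-\pi_\theta\|>2.\tag{8}$$

**Step 2: The tasks.** Let $R$ be a large integer. The parameter vector is $w=(x,\mathbf a)$, where $\mathbf a=(a_1,\dots,a_{R^4})$ consists of $R^4$ copies of the auxiliary variable. Write $\mathbf a_{-l}$ for all copies except $a_l$.

A task consists of a uniformly random index $l$ and an independent realization of $h$. Its loss is
$$f_{l,h}(w)=u(x)+c_2\sqrt{1+\|\mathbf a_{-l}\|^2}+\varphi(\|\mathbf a_{-l}\|/R)\,g_h(x,a_l).$$
Choose the constant $c_2>0$ so that the middle term has first, second and third derivatives bounded by $\sigma/4$, $\mu/2$ and $\rho/8$, respectively.

Below, constants in $\mathcal O_*(\cdot)$ may depend on everything chosen before $R$. They are uniform in $w$, $\theta$, $h$ and $R$. We choose $R$ last.

**Step 3: Smoothness and variance.** Every term that differentiates the cutoff is $\mathcal O_*(1/R)$. Apart from these terms, the Hessian is block diagonal. Its $(x,a_l)$ block has norm at most $\mu(1-\frac1{2N})+\mathcal O(\epsilon)\le\mu(1-\frac1{4N})$, and its other block has norm at most $\mu/2$. The third derivative has norm at most $\rho/2+\rho/8+\mathcal O(\epsilon)+\mathcal O_*(1/R)$. So Assumptions 4.3 and 4.4 hold for large $R$.

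The gradient variance is at most $\mathbb E\|\nabla f_{l,h}-\nabla u\|^2$, and
$$\|\nabla f_{l,h}-\nabla u\|\le\sigma/4+\mathcal O_*(1/R)+\varphi(\|\mathbf a_{-l}\|/R)\,\|\nabla g_h(x,a_l)\|.$$
If $\|\mathbf a\|\le3R$, then $(\mathbb E_l\|a_l\|^2)^{1/2}\le3/R$. The last term then has root mean square at most $\sigma/2+3\mu/R$. If $\|\mathbf a\|>3R$, at most one index has $\|\mathbf a_{-l}\|<2R$, since two such indices would give $\|\mathbf a\|^2<8R^2$. The last term then has root mean square $\mathcal O_*(R^{-2})$. In both cases, Assumption 4.5 holds for large $R$.

**Step 4: Stationary points and the initial gap.** Suppose first that $\|\mathbf a\|\ge R$. All indices $l$ except at most one satisfy $\|\mathbf a_{-l}\|\ge R/2$. Fix such an index.

The task gradient is $\mathcal O_*(1)$, so the inner trajectory moves a distance $\mathcal O_*(1)$. Along it, the gradient with respect to $\mathbf a_{-l}$ is $c_2\mathbf a_{-l}/\|\mathbf a_{-l}\|+\mathcal O_*(1/R)$, where $\mathbf a_{-l}$ denotes the initial value. The corresponding block row of the Hessian has norm $\mathcal O_*(1/R)$. By (2),
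$$\nabla_{\mathbf a_{-l}}F_{l,h}(w)=c_2\frac{\mathbf a_{-l}}{\|\mathbf a_{-l}\|}+\mathcal O_*(1/R).$$
Every meta-gradient is $\mathcal O_*(1)$, and $\mathbb E_l\|a_l\|\le\|\mathbf a\|/R^2$. Averaging over tasks therefore gives
$$\Big\langle\nabla_{\mathbf a}F(w),\frac{\mathbf a}{\|\mathbf a\|}\Big\rangle\ge c_2-\mathcal O_*(1/R)\ge3\epsilon\qquad(\|\mathbf a\|\ge R).\tag{9}$$
In particular, the infimum of $F$ can be computed over $\|\mathbf a\|\le R$.

Now suppose that $\|\mathbf a\|\le R$. The norm of $\mathbf a_{-l}$ does not increase during the inner loop, so the cutoff stays equal to $1$. The blocks $(x,a_l)$ and $\mathbf a_{-l}$ evolve separately, and
$$F(w)=\mathbb E_l\Big[\Phi(x,a_l)+c_2\sqrt{1+\|\mathbf a_{-l}^N\|^2}\Big].$$
By Lemma 4.7, $\Phi$ and $\nabla\Phi$ are Lipschitz with constants $\mathcal O_*(1)$. Since $\mathbb E_l\|a_l\|\le1/R$, we obtain
$$\nabla_xF(w)=\nabla_x\Phi(x,0)+\mathcal O_*(1/R),\qquad F(w)\ge\Phi(x,0)+c_2-\mathcal O_*(1/R).$$
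Also, $F(0)=\Phi(0,0)+c_2$. Together with (8) and (9), these estimates prove Assumption 4.2 for large $R$. They also show that, for every $w$,
$$\|\nabla F(w)\|<3\epsilon\quad\Longrightarrow\quad\|\kappa y-\pi_\theta\|\le2.\tag{10}$$

**Step 5: Counting oracle calls.** Let $\theta$ be uniform. By Lemmas A.1(i) and A.3(ii), each oracle answer is determined by the index $l$ and at most six signs of the queried task. Which signs are needed does not depend on $\theta$.

We can therefore simulate $n$ oracle calls with at most $6n$ queries of the kind in Lemma A.2. Signs are stored once drawn, so the simulation remains exact when a task is revisited. Decode the output as the leaf whose point $\pi_v$ is nearest to $\kappa y$. By (10), the result is $\theta$ whenever $\|\nabla F(w)\|<3\epsilon$.

By (4), $\log(1/\lambda)=\mathcal O(\log(\Lambda/\epsilon))$, and $J,n_1\ge1$ in Lemma A.2 once $N_0$ is large. If $n\le Jn_1/12$, then $\|\nabla F(w)\|\ge3\epsilon$ with probability at least $1/2$. Hence $\mathbb E\|\nabla F(w)\|>\epsilon$ for some $\theta$. Finally,
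$$Jn_1=\Theta\Big(\frac M{\lambda^2\log^3(1/\lambda)}\Big),\qquad\frac M{\lambda^2}=\Theta\Big(\frac{\kappa^3A^2}{\epsilon^3}\Big)=\Theta\Big(\frac{\Lambda^5}{N^9\epsilon^3}\Big).$$
This proves the theorem. ∎

## F Proof of Theorem 4.12

The notation in this section is independent of Appendices A and E.

**Step 1: A bounded loss that amplifies a small bias.** Fix smooth functions $m$ and $e$ of period $100$ such that:

- $|m|\le1$, $m=1$ on $[0,96]$, $m'\le0$ on $[96,97]$, and $m=-1$ on $[97,99]$;
- $e'=-1$ on $[0,97]$, $e'\le0$ on $[97,98]$, and $e'(98)=0$.

For small $\beta>0$ and $b\in[-1,1]$, define
$$g_b(t,y)=v\,e(t)+m(t)(2\sin^2y+\sin^3y)-\beta b\sin y,\qquad v=\frac{c_3}{\log(3/\beta)},$$
where $c_3>0$ is a small absolute constant. For small $\beta$, we have $|g_b|\le3.1$.

Consider gradient descent with stepsize $\eta\le\eta_0$. We choose the absolute constant $\eta_0$ so that each coordinate update is increasing in that coordinate and moves it by at most $1$. We claim that there is an absolute constant $C_3$ such that, if $b=\pm1$ and $\eta N\ge C_3\log(1/\beta)$, then
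$$|g_b(t^N,y^N)+2+b|\le0.1\tag{11}$$
for every start with $t\in[0,95]$ and $|y|\le\pi/2-0.01$.

The coordinate $t$ increases by exactly $\eta v$ per step on $[0,96]$, and by at least $\eta v$ on $[96,97]$. The interval $[97,98]$ is invariant. So $m=1$ during at least the first $1/(\eta v)$ steps, and $m=-1$ permanently after at most $97/(\eta v)+1$ steps.

The variable $z=by$ follows
$$z^+=z+\eta\cos z\,\big[\beta-m(t)\sin z\,(4+3b\sin z)\big].$$
The bracket is at least $\beta/2$ at $z=\beta/14$, and $\pi/2$ is a fixed point. By monotonicity, $[\beta/14,\pi/2]$ is invariant.

While $m=1$ and $-\pi/2+0.01\le z\le\beta/14$, we have $z^+-z\ge c_3\eta(\beta-z)$. If $z$ stayed in this range throughout the initial phase, then $\beta-z$ would fall below $2e^{-c_3/v}=2\beta/3$, a contradiction. So $z$ enters $[\beta/14,\pi/2]$ during that phase.

Once $m=-1$, the variable $z$ is nondecreasing, and $z^+\ge(1+c_3\eta)z$ until $z\ge\pi/2-0.01$. This takes $\mathcal O(\log(1/\beta)/\eta)$ further steps. From then on, $2\sin^2y+\sin^3y$ is within $0.001$ of $2+b$. This proves (11) for small $\beta$.

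By periodicity and the symmetry $y\mapsto\pi-y$, inequality (11) holds for at least $94\%$ of uniformly distributed starts in $[0,100)\times[0,2\pi)$. Let $A_\pm$ be the mean final value for $b=\pm1$. Then
$$A_--A_+\ge0.94\cdot1.8-0.06\cdot6.2>1.3.\tag{12}$$

**Step 2: The tasks.** Fix a smooth, even, $2\pi$-periodic function $b:\mathbb R\to[-1,1]$ that equals $\operatorname{sign}(\cos s)$ when $|\cos s|\ge0.01$. For a small constant $c_4>0$, put
$$\eta=c_4\alpha,\qquad\beta=e^{-\eta N/C_3},\qquad\delta=\beta^{1/3}.$$
The condition $\alpha N\ge C$ makes $\beta$ as small as required. A task has loss
$$f_i(x,t,y)=c_4\big(4+g_{b(x/\delta-\vartheta)}(t-\bar t,\,y-\bar y)\big).$$
The shifts $\bar t$ and $\bar y$ are uniform over their periods. The phase $\vartheta$ has density $\frac1{2\pi}\big(1+\frac12\cos(\vartheta-\nu\tau)\big)$, and the three variables are independent. The sign $\nu=\pm1$ indexes the two distributions, and $\tau=50\delta\epsilon/c_4$. For large $C$, we have $\tau\le\pi/4$.

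Since $\beta=\delta^3$, the first three derivatives of $f_i$ are at most an absolute constant times $c_4$. A small $c_4$, independent of $\alpha$ and $N$, thus gives all the required bounds on the losses, as well as $\eta\le\eta_0$.

Let $A(s)$ be the final value of $g$ when $x/\delta-\vartheta=s$ initially, averaged over the shifts. The function $A$ is even and $2\pi$-periodic, and $|A|\le3.1$. When $\pm\cos s>0.01$, the coordinate $x$ does not move, so $A(s)=A_\pm$. By (12),
$$\hat A:=\frac1{2\pi}\int_0^{2\pi}A(s)\cos s\,ds\le-0.4.$$
Averaging over $\vartheta$ gives $F=\mathrm{const}+\frac{c_4\hat A}2\cos(x/\delta-\nu\tau)$. Hence
$$\|\nabla F\|\ge\frac{c_4}{5\delta}\,|\sin(x/\delta-\nu\tau)|.$$

**Step 3: Reduction to testing.** We have
$$|\sin(x/\delta-\tau)|+|\sin(x/\delta+\tau)|\ge\sin2\tau\ge\tau.$$
Given the output $x$, guess the sign $\nu$ for which $|\sin(x/\delta-\nu\tau)|$ is smaller. A wrong guess implies $\|\nabla F\|\ge c_4\tau/(10\delta)=5\epsilon$.

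The $\chi^2$ divergence between the two laws of $\vartheta$ is at most $2\tau^2$, and it bounds the Kullback–Leibler divergence. For $n\le1/(4\tau^2)$ tasks, Pinsker's inequality bounds the total variation distance by $1/2$. So for one value of $\nu$, the guess is wrong with probability at least $1/4$, and $\mathbb E\|\nabla F\|\ge5\epsilon/4$.

Finally, $1/(4\tau^2)=c_4^2/(10^4\delta^2\epsilon^2)\ge e^{c\alpha N}/\epsilon^2$ for suitable $c$ and $C$. ∎
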